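\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\cc}{{\boldsymbol c}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[Truncation error for generalized sinc functions]{A Short Proof of the Truncation Error Bound for Sampling with Generalized Sinc Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Chen, Qian and Wang bounded the error of the adaptively truncated sampling series for signals in the shift-invariant space of a generalized sinc function whose filter coefficients are absolutely summable with sum one. This note gives a short, self-contained proof of their theorem. The omitted terms are paired across the point of evaluation, and the identity $\sin^2+\cos^2=1$ reduces the estimate to one telescoping sum. The resulting bound is smaller than theirs by a factor of at least $\sqrt2$. Among constants valid for all such filters, ours is asymptotically optimal as the number of samples grows. Their variance bound for independent, identically distributed, centered noise is also improved.
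\end{abstract}

\maketitle

\section{Introduction}

The following notation is used throughout. We write $\N:=\{1,2,\ldots\}$ and $\Z_+:=\N\cup\{0\}$. The norms of a sequence in $l^1$ and $l^2$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. Sequences and signals may be real or complex. The symbol $\delta_{j,0}$ is the Kronecker delta, and $\chi_I$ is the indicator function of a set $I$. The Fourier transform is normalized by
$$
(\mathcal Ff)(\xi):=\frac1{\sqrt{2\pi}}\int_\R f(t)\e^{-\im\xi t}\dd t,
$$
so that it is unitary on $L^2(\R)$.

Shannon's theorem \cite{Sha} expands a bandlimited signal in shifts of the function $\sinc t:=(\sin t)/t$, where $\sinc 0:=1$. Expansions of the same shape for certain non-bandlimited signals were obtained in \cite{CMW,CQ,CWW}. We consider the following kernels of Chen, Micchelli and Wang \cite{CMW}. Given $\bb=(b_k:k\in\Z_+)\in l^1(\Z_+)$, put $I_k:=\{\xi\in\R:k\le|\xi|<k+1\}$ and
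\begin{equation}\label{eqn:def}
H_\bb:=\sum_{k\in\Z_+}b_k\chi_{I_k},\qquad
\phi_\bb:=\sqrt{\frac\pi2}\,\mathcal F^{-1}H_\bb .
\end{equation}
The step function $H_\bb$ is called a {\em symmetric cascade filter}, and $\phi_\bb$ is its {\em generalized sinc function}. In \cite{LCQW} this function is written $\sinc_F$, where $F(z)=\sum_kb_kz^k$. Since $H_\bb\in L^1(\R)\cap L^2(\R)$, it is continuous and square integrable.

The main theorem of Li, Chen, Qian and Wang \cite[Theorem 3.3]{LCQW} is an explicit bound of order $n^{-1/2}$ for the error made at a point $t$ when only the samples within distance $n\pi$ of $t$ are used. Their proof is the only earlier one we know. It starts from an expression for the kernel through the boundary values of $F$, an orthogonality computation and the sampling theorem of \cite{CMW}. After the Cauchy--Schwarz inequality, it discards the oscillation of the kernel and treats the two remaining tails by periodicity and an integral comparison. The same scheme is customary for the classic sinc function; see, for example, \cite[Appendix A]{QW}. Sharp bounds in that classical case are due to Olenko and Pog\'any \cite{OP1,OP2}.

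We keep the pointwise kernel bound of \cite{LCQW} and their use of the Plancherel and Cauchy--Schwarz theorems, and we shorten the rest in three ways. Orthogonality is read off from the interpolation property of a second kernel. The two tails are joined into a single telescoping sum, so the integral comparison disappears. Finally, the sampling formula comes out of the error estimate and is not needed beforehand. The second change also removes a loss of $\sqrt2$ in the constant.

The whole proof is contained in Sections \ref{sec:kernel} and \ref{sec:trunc}. Two supplements follow. Section \ref{sec:sharp} shows that, over the class of all filters considered, the new constant is asymptotically optimal. Section \ref{sec:noise} deals with noisy samples.

\section{Elementary properties of the kernel}\label{sec:kernel}

Integrating \eqref{eqn:def} term by term, as we may because $\bb\in l^1(\Z_+)$, gives for all $x\in\R$
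\begin{equation}\label{eqn:phi}
\phi_\bb(x)=\sum_{k\in\Z_+}b_k\int_k^{k+1}\cos(x\xi)\dd\xi
=\sinc\Big(\frac x2\Big)\sum_{k\in\Z_+}b_k\cos\big((k+\tfrac12)x\big).
\end{equation}
The three facts below are known \cite{CMW,LCQW}, and each is immediate from \eqref{eqn:def} and \eqref{eqn:phi}. For the third we use a standard principle of shift-invariant spaces (cf.\ \cite{Uns}): the shifts of a function are orthogonal when its autocorrelation vanishes at the nonzero lattice points.

\begin{proposition}\label{prop:kernel}
Let $\bb\in l^1(\Z_+)$. Then
\begin{enumerate}
\item $|\phi_\bb(x)|\le\|\bb\|_1\,|\sinc(x/2)|$ for $x\in\R$;
\item $\phi_\bb(j\pi)=\delta_{j,0}\sum_kb_k$ for $j\in\Z$;
\item the functions $\phi_\bb(\cdot-j\pi)$, $j\in\Z$, are orthogonal in $L^2(\R)$, and each has norm $\sqrt\pi\,\|\bb\|_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The last member of \eqref{eqn:phi} gives (1), and the middle member gives (2). Put $|\bb|^2:=(|b_k|^2:k\in\Z_+)$. Since $|H_\bb|^2=H_{|\bb|^2}$, Plancherel's theorem gives
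$$
\langle\phi_\bb,\phi_\bb(\cdot-x)\rangle=\pi\,\phi_{|\bb|^2}(x).
$$
Thus (3) is statement (2) for the sequence $|\bb|^2$.
\end{proof}

\section{Analysis of the truncation error}\label{sec:trunc}

Suppose that $\bb\in l^1(\Z_+)$ and $\sum_kb_k=1$, which is the normalization $F(1)=1$ of \cite{LCQW}. The signal space, denoted there by $V_F$, is
$$
V_\bb:=\Big\{\sum_{j\in\Z}c_j\phi_\bb(\cdot-j\pi):\ \cc=(c_j:j\in\Z)\in l^2(\Z)\Big\}.
$$
By Proposition \ref{prop:kernel} (3), each such series converges in $L^2(\R)$, and its sum $f$ satisfies
\begin{equation}\label{eqn:norm}
\|f\|_{L^2(\R)}=\sqrt\pi\,\|\bb\|_2\|\cc\|_2 .
\end{equation}
Point values of $f$ refer to its continuous representative, which the proof below supplies. For $n\in\N$ and $t\in\R$, the {\em adaptively truncated sum} is
$$
S_n(t):=\sum_{j:\,|t-j\pi|\le n\pi}f(j\pi)\phi_\bb(t-j\pi).
$$

\begin{theorem}\label{thm:main}
Let $\bb\in l^1(\Z_+)$ with $\sum_kb_k=1$, let $f\in V_\bb$, and let $n\in\N$. Then
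\begin{equation}\label{eqn:main}
\sup_{t\in\R}|f(t)-S_n(t)|\le\frac{\|\bb\|_1}{\|\bb\|_2}\,\|f\|_{L^2(\R)}
\sqrt{\frac8{\pi^3}\cdot\frac1{2n-1}} .
\end{equation}
\end{theorem}

\begin{proof}
Fix $t\in\R$. For each integer $m\ge n$, let $x_m$ be the point of $t+\pi\Z$ in $(m\pi,(m+1)\pi]$. Then $y_m:=x_m-(2m+1)\pi$ is the point of $t+\pi\Z$ in $(-(m+1)\pi,-m\pi]$, so these pairs cover every $t-j\pi$ of modulus greater than $n\pi$. Since $\sin^2(y_m/2)=\cos^2(x_m/2)$, we have
\begin{equation}\label{eqn:pair}
\sinc^2\Big(\frac{x_m}2\Big)+\sinc^2\Big(\frac{y_m}2\Big)
\le\frac4{\pi^2m^2}\le\frac8{\pi^2}\Big(\frac1{2m-1}-\frac1{2m+1}\Big).
\end{equation}
Sum over $m\ge n$. If $\cc$ is the coefficient sequence of $f$, then Proposition \ref{prop:kernel} (1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqn:tail}
\sum_{j:\,|t-j\pi|>n\pi}|c_j\phi_\bb(t-j\pi)|
\le\|\bb\|_1\|\cc\|_2\sqrt{\frac8{\pi^2(2n-1)}} .
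\end{equation}

When $|t|\le n\pi$, the left side includes every term with $|j|>2n$. As $n$ is arbitrary, the series defining $f$ converges absolutely and locally uniformly, and its sum is the continuous representative of $f$. Proposition \ref{prop:kernel} (2) now gives $f(j\pi)=c_j$. Hence the left side of \eqref{eqn:tail} bounds $|f(t)-S_n(t)|$, and \eqref{eqn:norm} turns \eqref{eqn:tail} into \eqref{eqn:main}.
\end{proof}

Theorem 3.3 of \cite{LCQW} has the same hypotheses. Its conclusion is \eqref{eqn:main} with $\frac1{n^2}+\frac1n$ in place of $\frac1{2n-1}$. Because $2n^2\le(n+1)(2n-1)$, we have
$$
\frac1{2n-1}\le\frac12\Big(\frac1{n^2}+\frac1n\Big),\qquad n\in\N .
$$
That theorem therefore follows in full, even with its right side divided by $\sqrt2$.

Terms from the two sides of $t$ are also grouped in the study of classical sinc sums in \cite{OP2}, where the two terms carry the same sine factor. What makes \eqref{eqn:pair} work is that the envelope $\sinc(x/2)$ oscillates at half that frequency, so the two squared sines add up to one.

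\section{Asymptotic optimality of the constant}\label{sec:sharp}

For $n\in\N$, let $C_n$ be the least constant such that
$$
\sup_{t\in\R}|f(t)-S_n(t)|\le C_n\frac{\|\bb\|_1}{\|\bb\|_2}\,\|f\|_{L^2(\R)}
$$
for all $\bb\in l^1(\Z_+)$ with $\sum_kb_k=1$ and all $f\in V_\bb$. A particular filter may allow a smaller constant. We test the inequality on filters with a single band, writing $\uu_k$ for the sequence whose entry of index $k$ is $1$ and whose other entries are $0$.

\begin{proposition}\label{prop:sharp}
For every $n\in\N$,
$$
\frac8{\pi^3(2n+4)}\le C_n^2\le\frac8{\pi^3(2n-1)} .
$$
\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, take $k\in\N$, $\bb=\uu_k$ and $t=2k\pi/(2k+1)$. Let $f\in V_\bb$ have the coefficients $c_j=\phi_\bb(t-j\pi)$ if $|t-j\pi|>n\pi$, and $c_j=0$ otherwise. These are real and square summable. With $T:=\|\cc\|_2^2$, we have $f(t)-S_n(t)=T$ and $\|f\|_{L^2(\R)}^2=\pi T$. Hence $C_n^2\ge T/\pi$.

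If $x\in t+2\pi\Z$, then $(k+\frac12)x\in\pi\Z$, and \eqref{eqn:phi} gives $\phi_\bb(x)^2=4\sin^2(t/2)/x^2$. On either side of $[-n\pi,n\pi]$, the $r$th such point outside this interval has modulus at most $(n+2r)\pi$. Keeping only these points and using $2/a^2\ge1/a-1/(a+2)$ for $a>0$, we get
$$
T\ge\frac{4\sin^2(t/2)}{\pi^2}\sum_{r\in\N}\frac2{(n+2r)^2}
\ge\frac{4\sin^2(t/2)}{\pi^2(n+2)} .
$$
As $k\to\infty$ we have $t\to\pi$, and the lower bound follows.
\end{proof}

In particular, the ratio of the constant in \eqref{eqn:main} to $C_n$ tends to $1$ as $n\to\infty$.

\section{The error caused by noisy samples}\label{sec:noise}

Reconstruction from noisy samples was studied by Smale and Zhou \cite{SZ} and by Aldroubi, Leonetti and Sun \cite{ALS}. In the model of \cite{LCQW}, a signal $f\in V_\bb$ is recovered as
$$
f^\natural(t):=\sum_{j\in\Z}\big(f(j\pi)+\epsilon_j\big)\phi_\bb(t-j\pi),
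$$
where the $\epsilon_j$ are independent and identically distributed, with mean $0$ and finite variance $\sigma^2$. Theorem 4.1 of \cite{LCQW} bounds the variance of the error by $2(1+8/\pi^2)\sigma^2\|\bb\|_1^2$. Treating one band at a time removes the numerical factor.

\begin{theorem}\label{thm:noise}
Let $\bb\in l^1(\Z_+)$ with $\sum_kb_k=1$, let $f\in V_\bb$, and let the noise be as above. For each $t\in\R$, the series for $f^\natural(t)$ converges in mean square, and
$$
\mathrm E\big(f(t)-f^\natural(t)\big)=0,\qquad
\mathrm{Var}\big(f(t)-f^\natural(t)\big)\le\sigma^2\|\bb\|_1^2 .
$$
\end{theorem}

\begin{proof}
The functions $\e^{\im j\pi\xi}$, $j\in\Z$, are orthonormal in $L^2(I_k,\frac12\mathrm d\xi)$. The coefficients of the unit vector $\e^{\im t\xi}$ with respect to them are $\phi_{\uu_k}(t-j\pi)$. By Bessel's inequality, this sequence has $l^2$ norm at most $1$. Since $\phi_\bb=\sum_kb_k\phi_{\uu_k}$, the triangle inequality in $l^2(\Z)$ yields
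$$
\sum_{j\in\Z}|\phi_\bb(t-j\pi)|^2\le\|\bb\|_1^2 .
$$
The terms of $f^\natural(t)-f(t)=\sum_j\epsilon_j\phi_\bb(t-j\pi)$ are centered and orthogonal. This series therefore converges in mean square, with mean $0$ and variance $\sigma^2\sum_j|\phi_\bb(t-j\pi)|^2$.
\end{proof}

For example, if every $b_k$ is nonnegative, then $\|\bb\|_1=1$. The variance is then at most $\sigma^2$ everywhere, with equality at the sampling points.

\end{document}
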